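\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\los}{loss}
\DeclareMathOperator{\val}{value}
\DeclareMathOperator{\rat}{ratio}
\newcommand{\Wd}{W^{\downarrow}}
\newcommand{\Vd}{V^{\downarrow}}

\begin{document}

\title{How Robust Is the Robust Robust Optimization Result?\\
Exact Worst Cases for I.I.D.\ Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An inaccurate linear objective is maximized, and the pairs of true and nominal coefficients are independent copies of one integrable pair. We determine the supremum of expected loss over expected range, taken over all compact feasible regions in all dimensions. For symmetric true and centered nominal coefficients the answer has a closed form, and with finite variances it shows exactly when the formula of Gancarova and Todd holds. Symmetry alone is not enough: the loss can be linear rather than quadratic in the angle between the objectives.
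\end{abstract}

\section{Introduction}

We ask how far the ``robust robust'' theorem of Gancarova and Todd \cite{GT} extends beyond the distributions for which they proved it. A decision maker maximizes a nominal objective $v^Tx$ over a compact set $C\subset\R^n$, but is paid according to a true objective $w^Tx$. Suppose $v=w\cos\alpha+u\sin\alpha$, where $w$ and $u$ are independent standard Gaussian vectors and $0<\alpha<\pi/2$. The theorem says that the expected loss, divided by the expected range of $w^Tx$ over $C$, is $(1-\cos\alpha)/2\approx\alpha^2/4$ whatever $C$ is. Its authors find the same value in a spherical model and a resampling model. They also point out obstacles to treating general symmetric $w$ and $u$, or positive weights.

An example shows that the obstacles are real. Let $w$ and $u$ consist of independent random signs, with $n$ a large multiple of 4 and $\alpha<\pi/4$. Let $C$ contain two kinds of points: those that put weight $2/n$ on half of the coordinates, and those that put weight $4\lambda/n$ on a quarter of them, where $0<\lambda<1$. The true objective ranges from about $-1$ to about $1$. The best nominal value is about $\cos\alpha$ for the first kind. For the second it is about $\lambda(\cos\alpha+\sin\alpha)$, from the coordinates with $w_j=u_j=1$. If $\lambda$ slightly exceeds $\cos\alpha/(\cos\alpha+\sin\alpha)$, the decision maker chooses the second kind and receives about $\lambda$. She loses roughly the fraction
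\[
\frac{\sin\alpha}{2(\cos\alpha+\sin\alpha)}\approx\frac{\alpha}{2}
\]
of the range, although every nominal coefficient has the correct sign.

Our main result is that, for any i.i.d.\ integrable pairs $(w_j,v_j)$, the worst case is approached by regions that consist, like this one, of the permutations of two vectors. If $w_j$ is symmetric and $v_j$ has mean zero, this gives an explicit formula for the worst ratio. With finite variances, the formula yields necessary and sufficient conditions for the Gancarova--Todd value. When $w_j$ and $u_j$ are independent with a common symmetric distribution, we deduce that random signs are the worst choice for $\alpha<\pi/4$, that the Gaussian is the unique best choice of finite variance, and that each order $\alpha^q$, $1\le q\le2$, occurs.

Like \cite{GT}, and unlike robust optimization proper \cite{BEN}, we study a decision maker who takes no precautions. Her loss is the one used in the predict-then-optimize framework \cite{EG}. Yang and Yuan \cite{YY} find local minimax rates for it near a given objective on a given region. Closer to us, El-Mhamdi and Hoang \cite{EH} show how the tails of signal and error govern the result of selecting the top fraction of a population by a noisy score, and Azizzadenesheli et al.\ \cite{ADMPZ} study the selection of one item under unequal Gaussian errors. We show that two competing selection problems account, in the symmetric case, for the worst behavior of every feasible region. Two of our tools are classical: Lorenz and concentration curves \cite{KP,SY}, and the monotone expected allocations of auction theory \cite{Myerson}.

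Section 2 identifies the worst regions. Section 3 characterizes the distributions that give the Gancarova--Todd value and analyzes two additive models. Section 4 discusses unequal distributions and fixed dimension, and returns to the two applications proposed in \cite{GT}.

\section{Definitions and Worst-Case Regions}

A \emph{region} is a compact subset $C$ of some $\R^n$ with at least two points. As in \cite{GT}, ties are broken against the decision maker.

\begin{definition}
Let $\max(v)$ and $\min(v)$ be the largest and smallest values of $v^Tx$ on $C$, and let $\ran(v):=\max(v)-\min(v)$. Set
\begin{align*}
\val(v,w)&:=\min\{w^Tx: x\in C,\ v^Tx=\max(v)\},\\
\los(v,w)&:=\max(w)-\val(v,w).
\end{align*}
\end{definition}

Throughout, $W$ and $V$ are jointly distributed, integrable, nonconstant random variables, and $(w_j,v_j)$, $j=1,\dots,n$, are independent copies of $(W,V)$. Then $E\ran(w)>0$ for every region.

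\begin{definition}
We write
\[
\rat(C):=\frac{E\los(v,w)}{E\ran(w)},\qquad \Lambda:=\sup_C\ \rat(C),
\]
where the supremum is over all regions in all dimensions.
\end{definition}

Neither quantity changes if $W$ or $V$ is multiplied by a positive constant.

Let $\Wd$ and $\Vd$ be the nonincreasing functions on $(0,1)$ with the distributions of $W$ and $V$. We order the coefficients by decreasing $V$, and within ties by increasing $W$. Formally, the \emph{rank} of $(W,V)$ is
\[
T:=P(V'>V)+P(V'=V,\,W'<W)+\Theta\,P(V'=V,\,W'=W).
\]
Here $(W',V')$ is an independent copy, the probabilities are conditional on $(W,V)$, and $\Theta$ is an independent uniform variable on $(0,1)$. This is the usual randomized probability transform, applied to $V$ and then to $W$ within each atom of $V$. Thus $T$ is uniform on $(0,1)$ and $V=\Vd(T)$ almost surely, and on each atom of $V$ the variable $W$ is a nondecreasing function of $T$. For two independent copies, almost surely,
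\begin{equation}\label{order}
T<T'\quad\Longrightarrow\quad V>V',\ \text{ or }\ V=V'\text{ and }W\le W'.
\end{equation}
We write $T_1,\dots,T_n$ for the independent ranks of the pairs $(w_j,v_j)$.

\begin{definition}
A \emph{profile} is a bounded nonincreasing function $f$ on $(0,1)$. We set
\begin{align*}
a(f)&:=E[Wf(T)], & b(f)&:=\int_0^1 f(t)\Vd(t)\,dt,\\
c(f)&:=\int_0^1 f(t)\Wd(t)\,dt, & d(f)&:=\int_0^1 f(t)\Wd(1-t)\,dt.
\end{align*}
When $f$ is the indicator of $(0,\tau]$, we write $a(\tau)$, $b(\tau)$, $c(\tau)$, $d(\tau)$.
\end{definition}

Suppose a fraction $\tau$ of a large population is selected by nominal score. Then $a(\tau)$ is the true total obtained per member of the population, $b(\tau)$ is the nominal total, and $c(\tau)$ and $d(\tau)$ are the best and worst true totals possible. All four are continuous in $\tau$. They are the concentration and Lorenz curves mentioned above. Every profile is, almost everywhere, a constant plus a mixture of steps:
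\begin{equation}\label{mix}
f=f(1-)+\int_{(0,1)}\mathbf 1_{(0,\tau]}\,d\mu_f(\tau),\qquad \mu_f:=-df\ge0 .
\end{equation}

We first build regions from profiles. Let $C_n(f)$ be the set of all permutations of the vector with entries $\int_{(j-1)/n}^{j/n}f$, $j=1,\dots,n$.

\begin{lemma}\label{build}
For $C_n(f)$, the variables $\val(v,w)$, $\max(v)$, $\max(w)$ and $\min(w)$ converge in $L^1$ to $a(f)$, $b(f)$, $c(f)$ and $d(f)$ respectively. In particular, $d(f)\le a(f)\le c(f)$.
\end{lemma}

\begin{proof}
Let $x$ assign the entries, largest first, to the coordinates in order of increasing $T_j$. By (\ref{order}) and the rearrangement inequality, $x$ almost surely maximizes $(v-\eta w)^Tx$ for all small $\eta>0$. Hence $\val(v,w)=w^Tx$.

The position of $T_1$ in the sorted sample, divided by $n$, tends to $T_1$ almost surely, and $f$ is almost surely continuous there. So $nx_1\to f(T_1)$. By exchangeability and dominated convergence,
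\[
E\Big|w^Tx-\frac1n\sum_j w_jf(T_j)\Big|\le E\big[|w_1|\,|nx_1-f(T_1)|\big]\to0 .
\]
The law of large numbers gives the first limit. The other three are the same statement for the pairs $(V,V)$, $(W,W)$ and $(W,-W)$.
\end{proof}

Next we go in the other direction, and summarize any region by two profiles.

\begin{lemma}\label{reduce}
For every region there are profiles $f$ and $g$ with
\[
E\val(v,w)=a(f),\qquad E\max(v)=b(f),\qquad E\max(w)=c(g),
\]
and
\[
b(g)\le b(f),\qquad c(f)\le c(g),\qquad E\min(w)\le\min\{d(f),d(g)\}.
\]
\end{lemma}

\begin{proof}
Let $x=x(v,w)$ be the lexicographically least point attaining $\val(v,w)$. This is a Borel function. Change only the $j$th pair of coefficients, from $(w_j,v_j)$ to $(w_j',v_j')$, and let $x'$ be the new point. Adding the two optimality inequalities gives $(v_j-v_j')(x_j-x_j')\ge0$. If $v_j=v_j'$, the set of nominal maximizers is unchanged, and the same argument within that set gives $(w_j-w_j')(x_j-x_j')\le0$. Thus $x_j\ge x_j'$ whenever $v_j>v_j'$, or $v_j=v_j'$ and $w_j\le w_j'$.

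This property survives averaging over the other, independent, coordinates. Let $\xi_j:=E[x_j\mid w_j,v_j]$. By (\ref{order}), two independent copies of $(T_j,\xi_j)$ satisfy $(T_j-T_j')(\xi_j-\xi_j')\le0$ almost surely. So the support of $(T_j,\xi_j)$ is a nonincreasing subset of the plane. Such a set has more than one point above only countably many abscissas, and $T_j$ has no atoms. Hence $\xi_j=f_j(T_j)$ almost surely for some profile $f_j$. With $f:=\sum_jf_j$, we obtain $Ew^Tx=a(f)$ and $Ev^Tx=b(f)$.

Now let $\psi$ be integrable on $(0,1)$, and put $z_j:=\psi(T_j)$. Since $x\in C$,
\begin{equation}\label{feas}
E\min(z)\le Ez^Tx=\int_0^1 f\psi\le E\max(z).
\end{equation}
If $\psi(t)$ is $\Wd(t)$ or $\Wd(1-t)$, then $z$ has the distribution of $w$. Therefore $c(f)\le E\max(w)$ and $d(f)\ge E\min(w)$.

Finally, repeat the construction for the pair $(W,W)$. It gives a profile $g$ that satisfies $c(g)=E\max(w)$ and its own version of (\ref{feas}). Taking $\psi(t)$ to be $\Vd(t)$ and then $\Wd(1-t)$ gives $b(g)\le E\max(v)$ and $d(g)\ge E\min(w)$.
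\end{proof}

The two lemmas together determine the worst case.

\begin{theorem}\label{main}
For every integrable pair $(W,V)$ of nonconstant random variables,
\[
\Lambda=\sup\ \frac{\max\{c(f),c(g)\}-a(f)}{\max\{c(f),c(g)\}-\min\{d(f),d(g)\}},
\]
where the supremum is over profiles with $b(f)\ge b(g)$ for which the denominator is positive. The value $\Lambda$ is approached by regions of the form $C_n(f)\cup C_n(g)$.
\end{theorem}

\begin{proof}
The quotients are nonnegative, so for the upper bound we need only consider regions with $E\los(v,w)>0$. Take $f$ and $g$ from Lemma \ref{reduce}. The numerator equals $E\los(v,w)$. The denominator is at most $E\ran(w)$, and it is at least the numerator because $d(f)\le a(f)$. So the quotient is at least $\rat(C)$.

Conversely, suppose $b(f)>b(g)$ and let $C=C_n(f)\cup C_n(g)$. By Lemma \ref{build}, with probability tending to one all nominal maximizers lie in $C_n(f)$. All true objective values are bounded by a constant times $\sum_j|w_j|/n$, which is uniformly integrable. Hence $E\val(v,w)\to a(f)$. Lemma \ref{build} also gives $E\max(w)\to\max\{c(f),c(g)\}$ and $E\min(w)\to\min\{d(f),d(g)\}$, so $\rat(C)$ tends to the quotient.

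If $b(f)=b(g)$, replace $f(t)$ by $f(t)+\eta(1/2-t)$ with $\eta>0$. This increases $b(f)$ strictly, since $V$ is nonconstant. Now let $\eta\to0$.
\end{proof}

\begin{corollary}\label{same}
If $V$ and $W$ have the same distribution, then
\[
\Lambda=\sup_{0<\tau<1}\frac{c(\tau)-a(\tau)}{c(\tau)-d(\tau)}.
\]
\end{corollary}

\begin{proof}
Here $b=c$. So in Theorem \ref{main} the numerator is $c(f)-a(f)$, and the denominator is at least $c(f)-d(f)$. Both differences vanish on constants, and (\ref{mix}) gives the upper bound. For the lower bound take $f=g=\mathbf 1_{(0,\tau]}$.
\end{proof}

Now suppose that $W$ is symmetric and $EV=0$. Then $a$, $b$ and $c$ vanish on constants, and $b(\tau),c(\tau)>0$ for $0<\tau<1$. Define
\[
\beta:=\inf_{0<\tau<1}\frac{a(\tau)}{b(\tau)},\qquad
\kappa:=\inf_{0<\tau<1}\frac{b(\tau)}{c(\tau)},\qquad
\gamma:=\sup_{0<\tau<1}\frac{a(\tau)}{c(\tau)}.
\]
The number $\beta$ measures how much the nominal objective can overrate an option, and $\kappa$ how much it can underrate one. For continuous distributions, $a/c$ is the monotonic dependence function of \cite{KP}, up to its parametrization.

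\begin{theorem}\label{closed}
Let $W$ be symmetric and $EV=0$. If $a(\tau)\ge0$ for all $\tau$, then
\[
\Lambda=\frac{1-\beta\kappa}{2}\qquad\text{and}\qquad \inf_C\ \rat(C)=\frac{1-\gamma}{2}.
\]
Otherwise $\Lambda=\big(1-\inf_\tau a(\tau)/c(\tau)\big)/2>1/2$. All these values are approached by sets of binary vectors.
\end{theorem}

\begin{proof}
By symmetry $E\ran(w)=2E\max(w)$. With $f$ and $g$ from Lemma \ref{reduce},
\begin{equation}\label{kept}
1-2\rat(C)=\frac{E\val(v,w)}{E\max(w)}=\frac{a(f)}{c(g)}.
\end{equation}
Suppose $a(\tau)\ge0$ for all $\tau$, so that $\beta,\gamma\ge0$. Then (\ref{mix}) and Lemma \ref{reduce} give
\begin{equation}\label{chain}
a(f)\ge\beta\, b(f)\ge\beta\, b(g)\ge\beta\kappa\, c(g),
\end{equation}
and also $a(f)\le\gamma\, c(f)\le\gamma\, c(g)$. If instead $\delta:=\inf a/c$ is negative, then $a(f)\ge\delta\, c(f)\ge\delta\, c(g)$.

It remains to show that these bounds are tight. By continuity, rational fractions suffice. If $C$ consists of the binary $n$-vectors with $\tau n$ ones, then (\ref{kept}) tends to $a(\tau)/c(\tau)$ by Lemma \ref{build}. This settles the claims involving $a/c$.

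For $\beta\kappa$, split the coordinates into blocks of sizes $n_1$ and $n_2$. Let $C$ consist of the binary vectors with either $\sigma n_1$ ones, all in the first block, or $\tau n_2$ ones, all in the second. Let the blocks grow with $n_1/n_2\to r>b(\tau)/b(\sigma)$. By Lemma \ref{build}, the first block is chosen with probability tending to one. As before, $E\val(v,w)/n_2\to r\,a(\sigma)$, while $\liminf E\max(w)/n_2\ge c(\tau)$. Letting $r$ decrease to $b(\tau)/b(\sigma)$, we find that the infimum of (\ref{kept}) is at most
\[
\frac{a(\sigma)}{b(\sigma)}\cdot\frac{b(\tau)}{c(\tau)}.
\]
Since $\sigma$ and $\tau$ can be chosen separately, the infimum is $\beta\kappa$.
\end{proof}

One part of (\ref{chain}), the inequality $E\max(v)\ge\kappa E\max(w)$, is an instance of the classical comparison of independent coordinates in the convex order \cite{SS}.

\section{Probabilistic Models}

We begin by finding the distributions that give the Gancarova--Todd value. If $W$ and $V$ are centered and have correlation $\cos\alpha$, the angle between $w$ and $v$ tends to $\alpha$ by the law of large numbers. So $(1-\cos\alpha)/2$ is the natural benchmark.

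\begin{theorem}\label{rigid}
Let $W$ be symmetric, with $EV=0$, $EW^2=EV^2=1$ and $EWV=\cos\alpha$, where $0<\alpha<\pi/2$. Then $\Lambda\ge(1-\cos\alpha)/2$, and the following are equivalent:
\begin{enumerate}
\item[(i)] $\rat(C)\le(1-\cos\alpha)/2$ for every region;
\item[(ii)] $\rat(C)=(1-\cos\alpha)/2$ for every region;
\item[(iii)] $V$ has the distribution of $W$, $E[W\mid V]=V\cos\alpha$, and $W=V\cos\alpha$ almost surely on each atom of $V$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose (iii) holds. Away from the atoms of $V$, the variables $T$ and $V$ determine each other, so $E[W\mid T]=V\cos\alpha$. Thus $a=b\cos\alpha$ and $b=c$, and Theorem \ref{closed} gives (ii). Clearly (ii) implies (i).

If some $a(\tau)$ is negative, then $\Lambda>1/2$, so the lower bound holds and (i) fails. Assume from now on that $a(\tau)\ge0$ for all $\tau$. Let $f_N$ and $g_N$ be the truncations of $\Vd$ and $\Wd$ to $[-N,N]$. Passing to the limit in $\kappa c(g_N)\le b(g_N)$ gives
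\[
\kappa\le\int_0^1\Vd\Wd\le1,
\]
and by the Cauchy--Schwarz inequality $\kappa=1$ forces $\Vd=\Wd$. Next let $h:=a-\beta b$, so that $h(\tau)\ge0$. The measures $\mu_{f_N}$ increase with $N$, so
\[
0\le\int h\,d\mu_{f_N}=h(f_N)\ \uparrow\ EWV-\beta EV^2=\cos\alpha-\beta .
\]
Hence $\beta\kappa\le\cos\alpha$, which is the lower bound on $\Lambda$.

If (i) holds, then $\kappa=1$ and $\beta=\cos\alpha$. So $V$ has the distribution of $W$, and $h$ vanishes at every point near which $\Vd$ is not constant. It also vanishes at $0$ and $1$. On an interval where $\Vd$ is constant, $b$ is linear and $a$ is convex, because $W$ is nondecreasing in $T$ there. A nonnegative convex function that vanishes at both ends of an interval vanishes throughout it. Thus $h\equiv0$, which says $E[W\mid T]=V\cos\alpha$. Since $V$ is a function of $T$, and so is $W$ on the atoms of $V$, (iii) follows.
\end{proof}

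Condition (iii) holds in the Gaussian model of \cite{GT}, and in the resampling model with a common density of unit variance. The arguments there use the fact that $(v,w)$ and $(w,v)$ have the same distribution. Theorem \ref{rigid} shows that, for continuous distributions, equal marginals and linear regression are exactly what is required.

We turn to the additive model discussed in \cite[Section 4]{GT}.

\begin{definition}
In \emph{Model 1}, $W$ and $U$ are independent with the same symmetric distribution, and $V:=W\cos\alpha+U\sin\alpha$, where $0<\alpha<\pi/2$.
\end{definition}

\begin{theorem}\label{additive}
In Model 1, if $\alpha<\pi/4$ then
\[
\Lambda\le\frac{\sin\alpha}{2(\cos\alpha+\sin\alpha)},
\]
with equality when $W$ is a random sign. For any $\alpha$, if $W$ has finite variance then $\Lambda\ge(1-\cos\alpha)/2$, with equality if and only if $W$ is Gaussian.
\end{theorem}

\begin{proof}
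Let $x=x(v,w)$, $y:=Ew^Tx$ and $z:=Eu^Tx$. The vector $w\sin\alpha+u\cos\alpha$ has the distribution of $v$, so
\[
y\sin\alpha+z\cos\alpha\le E\max(v)=y\cos\alpha+z\sin\alpha .
\]
For $\alpha<\pi/4$ this gives $z\le y$. By Jensen's inequality $E\max(v)\ge\cos\alpha\,E\max(w)$. Hence $y(\cos\alpha+\sin\alpha)\ge\cos\alpha\,E\max(w)$, and (\ref{kept}) gives the upper bound.

For random signs, $a(\tau)=c(\tau)=\min\{\tau,1-\tau\}$, while $b(1/4)=(\cos\alpha+\sin\alpha)/4$ and $b(1/2)=(\cos\alpha)/2$. So $\beta\kappa\le\cos\alpha/(\cos\alpha+\sin\alpha)$, and equality follows from Theorem \ref{closed}.

The lower bound, and equality for Gaussian $W$, come from Theorem \ref{rigid}. That theorem also shows that equality forces $W\cos\alpha+U\sin\alpha$ to have the distribution of $W$. We finish with P\'olya's characterization of the Gaussian \cite{Polya}. Iterating the relation expresses $W$, in distribution, as a weighted sum of independent copies of itself, with squared weights summing to one and largest weight tending to zero. The central limit theorem then makes $W$ Gaussian.
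\end{proof}

The proof of the upper bound does not use independence of the coordinates. It applies to any independent, identically distributed, symmetric, integrable vectors $w$ and $u$ with $E\ran(w)>0$.

The lower bound does need finite variance. Suppose $W$ is symmetric and stable of index $p\in(1,2)$. Then $E\max(sw+tu)=(s^p+t^p)^{1/p}E\max(w)$ for $s,t>0$, and $(y,z)$ is a subgradient of this function at $(\cos\alpha,\sin\alpha)$. So every region has ratio $\big(1-(1+\tan^p\alpha)^{1/p-1}\big)/2$, which tends to zero as $p\to1$.

The failure of the quadratic rate is not confined to discrete distributions. Every exponent in $(1,2]$ arises from a log-concave density.

\begin{theorem}\label{power}
In Model 1, let $W$ have density $\varrho(s)$ proportional to $e^{-|s|^p}$, where $p\ge2$. Put $q:=p/(p-1)$ and $\varepsilon:=\tan\alpha$. Then
\[
\frac{1-(1+\varepsilon^q)^{-1/p}}{2}\le\Lambda\le\frac{K\varepsilon^q}{2},
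\qquad K:=1+\frac{\|W\|_{p-1}}{\|W\|_1}.
\]
In particular, $\Lambda$ is of exact order $\alpha^q$ as $\alpha\to0$.
\end{theorem}

\begin{proof}
Rescale so that $V=W+\varepsilon U$. By symmetry we may take $\tau\le1/2$. Choose $s,r\ge0$ so that $S:=\{V>s\}$ and $\{W>r\}$ both have probability $\tau$. Since $P(S\mid W)$ increases with $W$, we have $a(\tau)=E[W;S]\ge0$. Also $b(\tau)\ge E[V;W>r]=c(\tau)$, so $\kappa\ge1$.

For the upper bound, let $\psi(t):=|t|^{p-1}\operatorname{sign}t$, so that $\varrho'=-p\psi\varrho$. Integrating first in $U$ in one case, and first in $W$ in the other, gives
\[
pE[\psi(U);S]=E\varrho\big((s-W)/\varepsilon\big)=\varepsilon E\varrho(s-\varepsilon U)=\varepsilon pE[\psi(W);S].
\]
The measure $\tau^{-1}[P(S\mid U=t)-P(S\mid U=-t)]\varrho(t)\,dt$ on $(0,\infty)$ is nonnegative and has mass at most one. H\"older's inequality for this measure gives the first step in
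\[
E[U\mid S]^{p-1}\le E[\psi(U)\mid S]=\varepsilon E[\psi(W)\mid S]\le\varepsilon E[W^{p-1}\mid W>r].
\]
The last step holds because $\psi$ is increasing and the two events have equal probability.

Given $W>r$, the excess $W-r$ is stochastically at most $|W|$, since $\varrho(r+t)/\varrho(t)$ is nonincreasing for $t\ge0$. Hence the last expectation is at most $(r+\|W\|_{p-1})^{p-1}$. On the other hand, $c(\tau)/\tau=E[W\mid W>r]\ge\max\{r,\|W\|_1\}$. Therefore
\[
b(\tau)-a(\tau)=\varepsilon\tau E[U\mid S]\le K\varepsilon^qc(\tau)\le K\varepsilon^qb(\tau).
\]
So $\beta\kappa\ge\beta\ge1-K\varepsilon^q$.

For the lower bound, let $\tau\to0$ and put $L:=\log(1/\tau)$. Define $y_\tau:=L^{-1/p}E[W\mid S]$ and $z_\tau:=L^{-1/p}E[U\mid S]$. For fixed $0<\theta<1$, Jensen's inequality gives
\[
\theta L(|y_\tau|^p+|z_\tau|^p)\le\log E\big[e^{\theta(|W|^p+|U|^p)}\mid S\big]\le L+O(1).
\]
Thus $(y_\tau,z_\tau)$ stays bounded, and its limit points lie in the unit $\ell_p$ ball. If $y,z>0$ and $y^p+z^p<1$, the event $\{W>yL^{1/p},\,U>zL^{1/p}\}$ has probability $e^{-(y^p+z^p+o(1))L}$, which eventually exceeds $\tau$. Then $y_\tau+\varepsilon z_\tau\ge sL^{-1/p}\ge y+\varepsilon z$.

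It follows that $(y_\tau,z_\tau)$ converges to the unique maximizer of $y+\varepsilon z$ over the ball, whose first coordinate is $(1+\varepsilon^q)^{-1/p}$. Since $c(\tau)/\tau\ge r=(1+o(1))L^{1/p}$, we conclude that
\[
\beta\kappa\le\inf_\tau a(\tau)/c(\tau)\le(1+\varepsilon^q)^{-1/p}.\qedhere
\]
\end{proof}

In our second model the true coefficients remain general, but the error is Gaussian.

\begin{definition}
In \emph{Model 2}, $W$ is symmetric and $V:=W+\varepsilon G$, where $\varepsilon>0$ and $G$ is an independent standard Gaussian variable. Put $k(s):=E[W;W>s]\ge0$. Let $m\in[0,\infty)$ be the largest and $M\in(0,\infty]$ the smallest constant such that
\[
m\,P(W\in ds)\le k(s)\,ds\le M\,P(W\in ds),
\]
where $M:=\infty$ if no finite constant works.
\end{definition}

If $W$ has a positive density $\varrho$, then $m$ and $M$ are the essential infimum and supremum of the Stein kernel $k/\varrho$ \cite{Stein}. If $W$ has no density, then $m=0$. By Fubini's theorem, for continuously differentiable $\phi$ with integrable derivative,
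\begin{equation}\label{stein}
E[W\phi(W)]=\int\phi'(s)k(s)\,ds .
\end{equation}

\begin{theorem}\label{gauss}
In Model 2, with the conventions $1/0=\infty$ and $1/\infty=0$,
\[
\lim_{\varepsilon\to0}\frac{\Lambda}{\varepsilon^2}=\frac1{2m}-\frac1{4M}.
\]
Thus the ratio is $O(\varepsilon^2)$ uniformly over all regions if and only if $m>0$.
\end{theorem}

\begin{proof}
Let $\varphi_\varepsilon$ be the density of $\varepsilon G$, and let $P(V>s)=\tau$. Applying (\ref{stein}) to $\phi(t)=P(t+\varepsilon G>s)$, and integrating out $G$ in $\varepsilon E[G;V>s]$, we get
\begin{equation}\label{conv}
a(\tau)=\int\varphi_\varepsilon(s-t)k(t)\,dt>0,\qquad
b(\tau)-a(\tau)=\varepsilon^2E\varphi_\varepsilon(s-W).
\end{equation}
Below, $\chi$ denotes a nonnegative continuous function of compact support. Note that $m$ and $M$ are the infimum and supremum of $\int\chi k\,/\,E\chi(W)$ over such functions, omitting those that give $0/0$.

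First consider $\beta$. By (\ref{conv}), $\beta=m_\varepsilon/(m_\varepsilon+\varepsilon^2)$, where
\[
m_\varepsilon:=\inf_s\frac{\int\varphi_\varepsilon(s-t)k(t)\,dt}{E\varphi_\varepsilon(s-W)}\ge m .
\]
Integrating against $\chi(s)$ gives $m_\varepsilon E\chi(V)\le\int(\chi*\varphi_\varepsilon)k$. Since $k$ is bounded, letting $\varepsilon\to0$ and then varying $\chi$ shows $m_\varepsilon\to m$. Hence $(1-\beta)/\varepsilon^2\to1/m$.

Next consider $\kappa$. For fixed $\tau$, the number $b(\tau)$ is the maximum of $E[W+\varepsilon G;S]$ over events $S$ of probability $\tau$. So it is a convex function of $\varepsilon$, equal to $c(\tau)$ at $\varepsilon=0$, with subgradient $(b-a)/\varepsilon$. By (\ref{conv}), $b-a\ge\varepsilon^2a/M$, so this subgradient is at least $\varepsilon b/(M+\varepsilon^2)$. Integration gives $\kappa\ge(1+\varepsilon^2/M)^{1/2}$.

For the opposite estimate, take $F$ with $F''=\chi$, and use the profile $g:=F'(\Wd)$. By convexity and (\ref{stein}),
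\[
EF(V)-EF(W)\ge\int_0^1g\,(\Vd-\Wd)=b(g)-c(g)\ge(\kappa-1)\int\chi k .
\]
By Taylor's theorem the left side is $\frac12\varepsilon^2(E\chi(W)+o(1))$. Varying $\chi$, we conclude that $(\kappa-1)/\varepsilon^2\to1/(2M)$.

Finally, Theorem \ref{closed} gives $2\Lambda=(1-\beta)-\beta(\kappa-1)$. Here $0\le\beta\le1$, and $\beta\to1$ if $m>0$. The result follows.
\end{proof}

For standard Gaussian $W$ we have $m=M=1$, and the limit is the familiar $1/4$. For the Laplace distribution of unit variance the Stein kernel is $1/2+|s|/\sqrt2$, and the limit is $1$.

\section{Discussion and applications}

Our results concern a ratio of expectations, as does the theorem of \cite{GT}. The exact formulas require independent coordinates, but the formula $(1-\beta\kappa)/2$ extends to coordinates that are not identically distributed. Suppose each pair $(w_j,v_j)$ may have any distribution from a family whose members have symmetric $W$, $EV=0$ and $a\ge0$. Keep the profiles $f_j$ and $g_j$ separate in the proof of Lemma \ref{reduce}, and use a separate function $\psi_j$ for each coordinate in (\ref{feas}). Then (\ref{chain}) holds for the sums over $j$, with $\beta$ and $\kappa$ replaced by their infima over the family. The two blocks in the proof of Theorem \ref{closed} may use different members of the family, so the bound is again tight.

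For example, let $w$ be standard Gaussian, and add independent centered Gaussian errors with standard deviations anywhere in $[0,\tan\alpha]$. The two infima are $\cos^2\alpha$ and $1$, so the worst ratio is $(\sin^2\alpha)/2$. Removing the errors from some of the coefficients can therefore increase the ratio, by a factor approaching $1+\cos\alpha$.

The supremum $\Lambda$ ranges over all dimensions, and we have not found the exact worst case for fixed $n$. Lemma \ref{reduce} does give a bound. Let $V=W+\varepsilon U$, with $W$ and $U$ independent and symmetric, and suppose $W$ has a density bounded by $D$. Then $P(V>s\mid U)$ is $D\varepsilon$-Lipschitz in $U$, so $b(\tau)-a(\tau)\le D\varepsilon^2EU^2$. As in Theorem \ref{power}, $\kappa\ge1$, and so $E\los(v,w)\le b(f)-a(f)$. The mass of $\mu_f$ is at most $\sum_j\ran(e_j)$, where $e_j$ is the $j$th unit vector, and Jensen's inequality gives $E|W|\ran(e_j)\le E\ran(w)$. Hence
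\[
\rat(C)\le\frac{nD\varepsilon^2EU^2}{E|W|}\qquad\text{for all regions }C\subset\R^n .
\]

If $W$ and $U$ are uniform on $[-1,1]$ and $\varepsilon<1$, this bound is $n\varepsilon^2/3$, and Theorem \ref{additive} gives the bound $\varepsilon/2$. In the other direction, take $C=\{e_1,\dots,e_n\}$ with $2\le n\le1+1/\varepsilon$. The gap between the two largest $w_j$ lies in $(\varepsilon/2,\varepsilon]$ with probability
\[
(1-\varepsilon/4)^n-(1-\varepsilon/2)^n\ge n\varepsilon/8 .
\]
The errors then reverse these two coordinates with probability at least $1/8$, so $\rat(C)\ge n\varepsilon^2/256$. For larger $n$ we leave coordinates unused. Thus the worst ratio in $\R^n$, $n\ge2$, is of order $\min\{n\varepsilon^2,\varepsilon\}$. The linear rate already appears in dimension about $1/\varepsilon$.

The first application in \cite{GT} is to weighted sums in multi-criteria optimization. There $C$ is the set of attainable vectors of criterion values, and the authors note that symmetric distributions are a poor model for weights, which are positive. Corollary \ref{same} needs no symmetry. Let the true weights be independent standard exponential variables, so that their proportions are uniform on the simplex. Let each nominal weight be correct with probability $\rho<1$, and freshly drawn otherwise. Then
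\begin{align*}
c(\tau)-a(\tau)&=(1-\rho)\,\tau\log\frac1\tau,\\
c(\tau)-d(\tau)&=\tau\log\frac1\tau+(1-\tau)\log\frac1{1-\tau}.
\end{align*}
The quotient is at most $1-\rho$, and tends to that value as $\tau\to0$. The limiting angle between $w$ and $v$ satisfies $\cos\alpha=EWV/EW^2=(1+\rho)/2$. Therefore
\[
\Lambda=2(1-\cos\alpha).
\]
For these positive weights the quadratic rate holds on every region, and the sharp constant is four times the symmetric one.

The second application draws on the smoothed analysis of binary optimization \cite{BV,RT}. The proposal is to add Gaussian noise to the objective deliberately, solve the perturbed problem, and accept its solution. For i.i.d.\ symmetric coefficients, Theorems \ref{closed} and \ref{gauss} show that the cost is $O(\varepsilon^2)$, uniformly over binary problems, exactly when $m>0$.

Bounded coefficients are at the other extreme. For them $a(\tau)/\tau$ is bounded, while $b(\tau)/\tau\to\infty$ as $\tau\to0$. So $\beta=0$, and $\Lambda=1/2$ for every $\varepsilon>0$. This is the ratio obtained by choosing a feasible point without looking at the objective at all.

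Such examples need very large dimension. Write $v=w+\varepsilon u$ with $u$ standard Gaussian. Comparing the nominal maximizer with a true maximizer, chosen independently of $u$, gives $E\los(v,w)\le\varepsilon E\max(u)$. If $\zeta$ is a vector of independent random signs, convexity gives $E\max(u)\le E\|u\|_\infty\,E\max(\zeta)$ and $E|W|\,E\max(\zeta)\le E\max(w)$. Thus
\[
\rat(C)\le\frac{\varepsilon\sqrt{2\log(2n)}}{2E|W|}.
\]
So the proposal remains sound when $\varepsilon$ is small compared with $1/\sqrt{\log n}$. With bounded coefficients, however, no fixed perturbation size is safe for all binary problems.

\end{document}
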